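# The Best Running Averages for Online Classification with Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Online classifiers based on running averages keep the first two moments of each class and fit a model by least squares. They are less accurate than maximum likelihood, and one may hope that better chosen averages would close the gap. This paper determines how much any other choice can achieve. For logistic, probit and similar models with $p$ Gaussian features, we consider all online learners whose state does not depend on the order of the observations. If the memory lies strictly between $p^d$ and $p^{d+1}$ bits on the polynomial scale, and is too small to hold the data, the minimax risk is asymptotic to $p/(nJ_d)$ for an explicit constant $J_d$. The same constant gives the sharp threshold for true support recovery. Both are attained by the class-wise moments of order at most $d$. In particular, least squares with explicit class weights cannot be improved, even in the leading constant, by any running averages of $p^{3-\delta}$ bits. A learner that is allowed to depend on the order is fully efficient with $O(p\log p)$ bits.

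## 1 Introduction

Online learning builds a model from a stream of observations without storing them. Sun et al. (2018) proposed to do this with running averages (RAVEs), namely the sample means and second moments of the data. These can be merged across machines and do not depend on the order of arrival, and models of any sparsity can be extracted from them afterwards. For regression with the square loss, they reproduce the offline methods exactly. For classification, Sun et al. keep separate RAVEs for the two classes and minimize a weighted square loss.

Several lines of work bear on this classifier. With Gaussian features, least squares estimates the correct direction (Brillinger, 1982), and its penalized versions recover the support (Neykov et al., 2016). The best asymptotic variance obtainable from a given list of moments is classical (Hansen, 1982). Other averages have also been proposed for logistic regression, including higher moments (Huggins et al., 2017) and random linear sketches (Munteanu et al., 2021).

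However, these results concern one summary at a time. They leave open a natural question: *for a given amount of memory, which running averages are best for classification, and how accurate are they?* The competitors include random features, histograms, hash tables, and codes that pack many statistics into one register.

This article answers the question with sharp constants, for estimation and for feature selection. The answer is a staircase, summarized in Table 1. The class-wise moments up to order $d$ are optimal, and additional memory is useless until it can nearly hold the moments of order $d+1$. At $d=2$, the weighted least squares classifier of Sun et al. is optimal once its two weights are chosen correctly.

**Table 1.** Overview of the results. Here $J_1\le J_2\le\cdots$ increase to the Fisher information $J_\infty$. The last column assumes a memory of at most $np^{1-\delta}$ bits.

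| Summary | Bits used | Risk | Optimal among order-invariant learners with at most |
|---|---|---|---|
| Class means | $O(p\log p)$ | $p/(nJ_1)$ | $p^{2-\delta}$ bits |
| Class-wise RAVEs | $O(p^2\log p)$ | $p/(nJ_2)$ | $p^{3-\delta}$ bits |
| Class-wise moments up to order $d$ | $O(p^d\log p)$ | $p/(nJ_d)$ | $p^{d+1-\delta}$ bits |
| Order-dependent, two stages | $O(p\log p)$ | $p/(nJ_\infty)$ | not applicable |

The closest lower bounds we know are of other kinds. Munteanu et al. (2018) bound the memory needed to approximate the logistic loss on worst-case data. Daniely and Feldman (2019) and Dagan and Feldman (2020) show that interaction is needed to learn linear classifiers when each example is accessed through a restricted channel. A running average is restricted only in the size of the total. Barnes et al. (2020) bound the Fisher information in quantized samples. No bound that uses only the number of bits can give our result, as the last row of Table 1 shows. Order invariance has been studied for worst-case computation (Feldman et al., 2010), and recently for learners whose state has the dimension of the parameter (arXiv:2612.28764). To our knowledge, its exact statistical price in classification has not been determined before.

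The proof borrows three ideas: hiding a signal among many coordinates (Shamir, 2014), perturbing a distribution while matching its low moments (Diakonikolas et al., 2017), and changing a stream one batch at a time (Kapralov et al., 2015). A similar staircase governs the approximation error of random features (Ghorbani et al., 2021). The new step is a decomposition of the classification model into subpopulations. Each carries one piece of the higher-order information and conceals which features that piece involves.

Section 2 introduces the model and the learners, and Section 3 describes the optimal methods. Section 4 states the guarantees, Section 5 evaluates the constants, and Section 6 discusses limitations. The proofs of the main results are in the supplementary material at the end.

## 2 Setup and Notation

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\phi$ is the standard normal density. Limits are taken as $p\to\infty$. Constants $c,C>0$ do not depend on $p$, $n$ or the learner.

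### 2.1 Classification Model

The observations $(\mathbf x_i,y_i)$, $i=1,\dots,n$, are independent copies of
$$
\mathbf x\sim N(0,\mathbf I_p),\qquad P(y\mid \mathbf x)=q_y(z),\qquad z=\boldsymbol\beta^T\mathbf x,\qquad y\in\{-1,1\},
$$
where $\boldsymbol\beta$ is an unknown unit vector. The link $q_y$ is fixed and known. We assume that it is positive and twice continuously differentiable, that $(\log q_y)''$ is bounded, and that $E[yz]>0$. This covers the logistic and probit models with any positive slope and any intercept.

Write $s(z,y)=q_y'(z)/q_y(z)$. The assumptions imply that $s$ is Lipschitz in $z$, and that
$$
|s(z,y)|\le C(1+|z|),\qquad q_y(z)\ge e^{-C(1+z^2)}. \tag{1}
$$

### 2.2 Running Averages

**Definition 2.1 (Order-Invariant Learner).** A learner with $B$ bits maintains a state $\sigma_i=U_i(\sigma_{i-1},\mathbf x_i,y_i)\in\{0,1\}^B$ and outputs a function of $\sigma_n$. It is *order-invariant* if each $\sigma_i$ is a symmetric function of the first $i$ observations.

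The maps may be arbitrary measurable functions. They may depend on $n$, $p$, the link, and a random seed that is independent of the data and is not counted as memory. Any running sum $\sum_i\boldsymbol\varphi(\mathbf x_i,y_i)$ held in fixed-point or modular registers is order-invariant, whatever the function $\boldsymbol\varphi$. So are running maxima and hash-based subsamples.

### 2.3 Information in the Moments

Let $\mathcal P_d$ be the space of functions $u(z,y)$ that are polynomials in $z$ of degree less than $d$ for each $y$. Let $s_d$ be the orthogonal projection of $s$ onto $\mathcal P_d$ under the law of $(z,y)$, and define
$$
J_d=E[s_d^2],\qquad J_\infty=E[s^2].
$$
Here $J_\infty$ is the Fisher information in each direction orthogonal to $\boldsymbol\beta$. Polynomials are dense in this $L^2$ space, so $J_d\uparrow J_\infty$. Let $m_y$ and $v_y$ be the mean and variance of $z$ in class $y$. Then $m_1>0>m_{-1}$.

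**Proposition 2.1.** *We have $s_1=m_y$ and $s_2=z-(z-m_y)/v_y$. Moreover,*
$$
J_1=E[m_y^2]>0,\qquad J_2=E[1/v_y]-1,\qquad E[s_2]=E[zs_2]=0 .
$$

*Proof.* With primes denoting derivatives in $z$, Gaussian integration by parts gives
$$
E[s_du]=E[su]=E[zu-u'],\qquad u\in\mathcal P_d. \tag{2}
$$
These equations characterize $s_d$, and the stated functions satisfy them. The remaining claims follow by taking $u=s_1$ for $d=1$, and $u=1,z,s_2$ for $d=2$. ∎

## 3 Methods

### 3.1 Moment Estimator with Thresholding

Consider the running averages $n^{-1}\sum_{i:y_i=y}\mathbf x_i^{\otimes r}$, for $0\le r\le d$ and $y=\pm1$. Since $s_d$ has degree less than $d$, they determine
$$
\boldsymbol\Psi(\mathbf b)=\frac1n\sum_{i=1}^n s_d(\mathbf b^T\mathbf x_i,y_i)\,\mathbf x_i
$$
for every $\mathbf b$, including one chosen after the stream has ended. The method is a classical one-step correction based on this function.

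> **Algorithm 1 (Moment Estimator with Thresholding).**
> **Input:** class-wise moments up to order $d$, and a threshold $\lambda$.
> 1. Let $\tilde{\boldsymbol\beta}$ be the unit vector along $n^{-1}\sum_i m_{y_i}\mathbf x_i$.
> 2. Let $\hat{\boldsymbol\beta}$ be the unit vector along $\tilde{\boldsymbol\beta}+J_d^{-1}(\mathbf I-\tilde{\boldsymbol\beta}\tilde{\boldsymbol\beta}^T)\boldsymbol\Psi(\tilde{\boldsymbol\beta})$.
> 3. Let $\hat S=\{j:|\hat\beta_j|>\lambda\}$.
>
> **Output:** $\hat{\boldsymbol\beta}$ and $\hat S$.

### 3.2 Weighted Least Squares

Suppose that $v_1,v_{-1}<1$. This holds for the logistic and probit links by the Brascamp–Lieb variance inequality, since $(\log q_y)''<0$. For $d=2$, Steps 1 and 2 can then be replaced by minimizing
$$
\sum_{i=1}^n\omega_{y_i}(y_i-\mathbf w^T\mathbf x_i-w_0)^2,\qquad \omega_y=\frac1{v_y}-1, \tag{3}
$$
and setting $\hat{\boldsymbol\beta}=\hat{\mathbf w}/\|\hat{\mathbf w}\|$. This is the loss that Sun et al. use for imbalanced data, where the default weights are the reciprocals of the class sizes. If $q_1(-z)=q_{-1}(z)$, the two weights in (3) agree and the method is ordinary least squares.

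### 3.3 Memory Complexity

Before a monomial is added to its register, it is clipped to $[-n,n]$ and rounded to a multiple of $n^{-C}$, with $C$ large. When $n$ is polynomial in $p$, the resulting learner is order-invariant and uses $O(p^d\log p)$ bits.

## 4 Theoretical Analysis

Fix an integer $d\ge1$ and $\delta\in(0,1)$. Throughout, we assume
$$
p^{1+\delta}\le n\le p^{1/\delta},\qquad p^d\log^2p\le B\le p^{-\delta}\min\{p^{d+1},np\}. \tag{4}
$$
All infima below are over order-invariant learners with $B$ bits.

**Theorem 4.1 (Minimax Risk of Running Averages).** *Under (4),*
$$
\inf\ \sup_{\|\boldsymbol\beta\|=1}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2=(1+o(1))\,\frac{p}{nJ_d},
$$
*and Algorithm 1 attains this risk.*

For feature selection, let $S_{\boldsymbol\beta}$ be the support of $\boldsymbol\beta$. Let $\Theta(k,b)$ be the set of unit vectors with at most $k$ nonzero entries, all of magnitude at least $b$.

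**Theorem 4.2 (True Support Recovery from Running Averages).** *Assume (4), $k\le p$ and $k\to\infty$. Fix $\varepsilon\in(0,1)$, and set*
$$
b_d=\frac{\sqrt{2\log p}+\sqrt{2\log k}}{\sqrt{nJ_d}} .
$$

*a) If $b\ge(1+\varepsilon)b_d$, then Algorithm 1 with $\lambda=(1+\varepsilon/2)\sqrt{2\log p/(nJ_d)}$ satisfies*
$$\sup_{\Theta(k,b)}E|\hat S\,\triangle\, S_{\boldsymbol\beta}|\to0 .$$

*b) If $b\le(1-\varepsilon)b_d$, then*
$$\inf\ \sup_{\Theta(k,b)}E|\hat S\,\triangle\, S_{\boldsymbol\beta}|\to\infty .$$

The numerator of $b_d$ is familiar from the Gaussian sequence model (Butucea et al., 2018). The content of the theorem is that the noise level is set by $J_d$, however the memory is used.

**Corollary 4.1 (Optimality of Weighted Least Squares).** *Let $d=2$ and $v_1,v_{-1}<1$. Then the estimator (3) attains the risk in Theorem 4.1. After thresholding, it also satisfies Theorem 4.2a.*

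**Remark 4.1 (The loss is due to order invariance).** Compute $\tilde{\boldsymbol\beta}$ from the first $n/\log p$ observations. By Section S.2, $\boldsymbol\Delta=\tilde{\boldsymbol\beta}-\boldsymbol\beta$ satisfies $\|\boldsymbol\Delta\|^2=O(p\log p/n)$ outside an event of negligible probability. Then average $s(\tilde{\boldsymbol\beta}^T\mathbf x_i,y_i)\mathbf x_i$ over the remaining observations, and project the result orthogonally to $\tilde{\boldsymbol\beta}$. Given $\tilde{\boldsymbol\beta}$, this vector has mean $-J_\infty\boldsymbol\Delta+O(\|\boldsymbol\Delta\|^2)$, by integration by parts, and total variance $(J_\infty+o(1))p/n$. The one-step estimator therefore has risk $(1+o(1))p/(nJ_\infty)$, with one pass and $O(p\log p)$ bits.

**Remark 4.2 (The term $np$ is needed).** With $O(np\log p)$ bits, an order-invariant learner can keep a sorted list of the rounded observations. It can then shuffle the list and run the method of Remark 4.1.

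**Remark 4.3 (Correlated features).** If $\mathbf x\sim N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ known and invertible, whitening shows that Theorem 4.1 holds in the norm $(\mathbf u^T\boldsymbol\Sigma\mathbf u)^{1/2}$. The direction given by (3) is computed without using $\boldsymbol\Sigma$.

## 5 Examples

Let $q_1(z)=Q(\gamma z)$, where $Q$ is the logistic or normal distribution function and $\gamma>0$ is the signal strength. In both cases $s$ is not a polynomial, so $J_d<J_\infty$ for every $d$. As $\gamma\to\infty$,
$$
J_\infty\sim\gamma\,\phi(0)\int\frac{Q'(u)^2}{Q(u)(1-Q(u))}\,du .
$$
In contrast, (2) shows that $J_d$ depends on finitely many moments of $z$ in each class, and these converge to half-normal moments. Hence each $J_d$ has a finite limit:
$$
J_1\to\frac2\pi\approx0.64,\qquad J_2\to\frac2{\pi-2}\approx1.75,\qquad J_3\to\frac{3\pi-8}{\pi(\pi-3)}\approx3.20 .
$$
For any fixed polynomial memory, the efficiency $J_d/J_\infty$ thus tends to zero as the signal grows.

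The simulations of Sun et al. use the probit link, for which
$$
J_2=\frac{2\gamma^2}{\pi+(\pi-2)\gamma^2}.
$$
With 100 true features, their weak signal corresponds to $\gamma\approx1$. There $J_2\approx0.47$ and $J_\infty\approx0.48$, so little is lost. Their strong signal corresponds to $\gamma\approx100$, where $J_2\approx1.75$ and $J_\infty\approx72$. For this link, running averages asymptotically need about forty times as many observations as an efficient estimator, and no redesign within $p^{3-\delta}$ bits reduces the factor.

## 6 Discussion

This paper identified the best running averages for classification at every non-integer memory exponent above one. The square loss might appear to be only a convenient substitute for the likelihood. With the weights (3), it is in fact optimal among all order-invariant summaries of comparable size. To improve on it, one must use nearly cubic memory, store nearly all the data, or let the summary depend on the order of the stream.

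The results have limitations. They are asymptotic, and they assume Gaussian features and a fixed smooth link, which excludes noiseless labels. Theorem 4.2 assumes independent features and measures the expected number of selection errors. The transition from $J_d$ to $J_{d+1}$, which takes place at $B=p^{d+1+o(1)}$, is not described here.

## Supplementary Material: Proofs

### S.1 Cited Tools

Besides standard Gaussian concentration, we use three published results.

**(T1) Entropy inequality** (Carlen and Cordero-Erausquin, 2009). Let $\mathbf u_i$ be unit vectors and $c_i\ge0$, with $\sum_i c_i\mathbf u_i\mathbf u_i^T\preceq\mathbf I$. For any random vector $\mathbf Z$,
$$\sum_i c_i\,\mathrm{KL}\big(\mathbf u_i^T\mathbf Z\,\|\,N(0,1)\big)\le \mathrm{KL}\big(\mathbf Z\,\|\,N(0,\mathbf I)\big).$$
The usual statement has equality in the matrix condition. The form above follows by adding vectors, since relative entropy is nonnegative.

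**(T2) Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $D\times D$ matrices $\mathbf Y_i$ with $\|\mathbf Y_i\|\le M$,
$$E\Big\|\sum_i\mathbf Y_i\Big\|\le2\Big\|\sum_iE\mathbf Y_i\Big\|+M\log D.$$

**(T3) Van Trees inequality** (Gill and Levit, 1995). Let a smooth family have Fisher information at most $I$ on $[-b,b]$. Under the prior density $b^{-1}\cos^2(\pi t/2b)$, every estimator of $t$ has mean squared error at least $(I+\pi^2/b^2)^{-1}$.

### S.2 Upper Bounds

Let $\epsilon_n=\sqrt{p/n}\le p^{-\delta/2}$, and let $\ell$ denote a fixed power of $\log p$ that may change from line to line. The estimates in this subsection hold outside an event whose probability is smaller than every negative power of $p$, uniformly in $\boldsymbol\beta$.

Write $\mathbf x_i=z_i\boldsymbol\beta+\mathbf g_i$. The $\mathbf g_i$ are standard Gaussian in $\boldsymbol\beta^\perp$ and independent of all the $(z_i,y_i)$. For a fixed function $u$ that is polynomial in $z$, put $u_i=u(z_i,y_i)$. Then:

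1. $\max_i|u_i|\le\ell$ and $|n^{-1}\sum_i u_i-Eu|\le \ell/\sqrt n$.
2. $\|n^{-1}\sum_i u_i\mathbf g_i\|^2=(Eu^2+o(1))\epsilon_n^2$.
3. $\|n^{-1}\sum_i u_i\mathbf x_i\mathbf x_i^T-E[u\,\mathbf x\mathbf x^T]\|\le\ell\epsilon_n$.

The first follows from truncation and Hoeffding's inequality. For the others, condition on the $(z_i,y_i)$. The vector in the second is then an isotropic Gaussian. The third follows from the first two and Bernstein's inequality on a net of the unit sphere of $\boldsymbol\beta^\perp$.

**Algorithm 1.** Let $\boldsymbol\xi_r=n^{-1}\sum_i s_r(z_i,y_i)\mathbf g_i$. The vector in Step 1 equals $(J_1+o(1))\boldsymbol\beta+\boldsymbol\xi_1$. Thus $\boldsymbol\Delta=\tilde{\boldsymbol\beta}-\boldsymbol\beta$ has the form $O(1)\boldsymbol\xi_1+O(\epsilon_n^2)\boldsymbol\beta$, and its norm is $O(\epsilon_n)$.

The product $\mathbf g_i^T\boldsymbol\xi_1$ is the sum of $m_{y_i}\|\mathbf g_i\|^2/n$ and a conditionally centered Gaussian of variance $O(\|\mathbf g_i\|^2/n)$. Hence $\max_i|\mathbf x_i^T\boldsymbol\Delta|\le\ell\epsilon_n$.

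Expand $s_d(z_i+\mathbf x_i^T\boldsymbol\Delta,y_i)$ to first order. Each remainder is at most $\ell\epsilon_n^2$. The data matrix has norm $O(\sqrt n)$, so the remainders contribute at most $\ell\epsilon_n^2=o(\epsilon_n)$ to $\boldsymbol\Psi$. Therefore
$$
\boldsymbol\Psi(\tilde{\boldsymbol\beta})=(E[zs_d]+o(1))\boldsymbol\beta+\boldsymbol\xi_d+E[s_d']\boldsymbol\Delta+o(\epsilon_n).
$$
Up to errors $O(\epsilon_n^2)$, the projection in Step 2 sends $\boldsymbol\beta$ to $-\boldsymbol\Delta$ and fixes $\boldsymbol\xi_d$ and $\boldsymbol\Delta$. By (2), $E[zs_d]-E[s_d']=J_d$. It follows that
$$
\hat{\boldsymbol\beta}=\boldsymbol\beta+\boldsymbol\xi_d/J_d+o(\epsilon_n),\qquad \|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2=(1+o(1))\frac p{nJ_d}. \tag{5}
$$

**Weighted least squares.** By Proposition 2.1, $s_2=\omega_y(c_y-z)$ with $c_y=m_y/(1-v_y)$. Since $c_1>c_{-1}$, there are $a>0$ and $a_0$ with $y=ac_y+a_0$ for both labels. Thus $\omega_y(y-az-a_0)=as_2$. With $\bar{\mathbf x}_i=(\mathbf x_i,1)$, the normal equations become
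$$
(\hat{\mathbf w},\hat w_0)-(a\boldsymbol\beta,a_0)=a\Big(\frac1n\sum_i\omega_{y_i}\bar{\mathbf x}_i\bar{\mathbf x}_i^T\Big)^{-1}\frac1n\sum_is_2(z_i,y_i)\bar{\mathbf x}_i .
$$
The last average is $(\boldsymbol\xi_2,0)+o(\epsilon_n)$, because $E[s_2]=E[zs_2]=0$. The matrix is within $o(1)$ of its expectation. That expectation is at least $(\min_y\omega_y)\mathbf I$, and it acts on $\boldsymbol\beta^\perp$ as multiplication by $E\omega_y=J_2$. Hence (5) holds with $d=2$.

**Rounding and risk.** On the same event, no monomial is clipped, and both estimators are locally Lipschitz functions of the moments with constant $p^{O(1)}$. The rounding of Section 3.3 therefore changes them by at most $1/n$. The loss is bounded, so (5) gives the upper bound in Theorem 4.1 for both estimators.

**Support recovery.** Before rounding, the law of $\hat{\boldsymbol\beta}$ is invariant under rotations fixing $\boldsymbol\beta$. Thus $\hat{\boldsymbol\beta}=\varrho_1\boldsymbol\beta+\varrho_2\mathbf U$, with $\mathbf U$ uniform on the unit sphere of $\boldsymbol\beta^\perp$. By (5), $\varrho_1=1+o(1)$ and $\varrho_2^2=(1+o(1))p/(nJ_d)$. The standard bound for spherical caps gives $P(|U_j|\ge u)\le2e^{-(p-1)u^2/2}$.

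A null feature is selected only if $\varrho_2|U_j|\ge\lambda-1/n$. For large $p$, a true feature is missed only if $\varrho_2|U_j|\ge(1+\varepsilon/2)\sqrt{2\log k/(nJ_d)}$. The expected number of errors is therefore at most
$$
2p^{1-(1+\varepsilon/2)^2+o(1)}+2k^{1-(1+\varepsilon/2)^2+o(1)}+o(1)\to0 .
$$
This proves Theorem 4.2a and the upper bounds claimed in Corollary 4.1. ∎

### S.3 Two Lemmas

The first lemma says that a short message cannot detect a Gaussian shift whose direction is sufficiently uncertain.

**Lemma S.1.** *Let $\mathbf Z\sim N(0,\mathbf I)$, and let $\sigma$ be a function taking at most $2^B$ values. Let $\mathbf v$ be an independent random vector with finite support and $\|\mathbf v\|\le1$. Then*
$$
E_{\mathbf v}\,\mathrm{TV}\big(\sigma(\mathbf Z+\mathbf v),\sigma(\mathbf Z)\big)\le\sqrt{2B\,\|E\mathbf v\mathbf v^T\|},
$$
*where the total variation distance is computed for fixed $\mathbf v$.*

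*Proof.* For fixed $\mathbf v$, let $I_{\mathbf v}$ be the mutual information between $\mathbf v^T\mathbf Z$ and $\sigma(\mathbf Z)$. Apply (T1) to the conditional law of $\mathbf Z$ given $\sigma(\mathbf Z)$, with directions $\mathbf v/\|\mathbf v\|$ and weights $P(\mathbf v)\|\mathbf v\|^2/\|E\mathbf v\mathbf v^T\|$. Averaging over $\sigma(\mathbf Z)$, whose entropy is at most $B$, gives
$$
E\big[\|\mathbf v\|^2I_{\mathbf v}\big]\le B\,\|E\mathbf v\mathbf v^T\|. \tag{6}
$$

The total variation distance equals $\frac12\sup_{|\varphi|\le1}EX$, where
$$X=\big(e^{\mathbf v^T\mathbf Z-\|\mathbf v\|^2/2}-1\big)\varphi(\sigma(\mathbf Z)).$$
Let $P_1$ be the joint law of $(\mathbf v^T\mathbf Z,\sigma(\mathbf Z))$, and let $P_2$ be the product of its marginals. Under $P_2$, $X$ has mean zero. Under both laws, $EX^2\le e^{\|\mathbf v\|^2}-1\le2\|\mathbf v\|^2$. Also, $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le I_{\mathbf v}$. By Cauchy–Schwarz,
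$$
\int X\,(dP_1-dP_2)\le\Big(2I_{\mathbf v}\int X^2(dP_1+dP_2)\Big)^{1/2}\le2\sqrt{2\|\mathbf v\|^2I_{\mathbf v}} .
$$
Now average over $\mathbf v$, and use Jensen's inequality and (6). ∎

The second lemma splits the part of the score not captured by $s_d$ into pieces, each of which is odd in $d$ features. Let $X_1,\dots,X_{k_0}$ be independent standard normals. For $T\subset\{1,\dots,k_0\}$ with $|T|=d$, put
$$
z=k_0^{-1/2}\sum_lX_l,\qquad z_T=k_0^{-1/2}\sum_{l\notin T}X_l,\qquad\chi(u)=u\,1\{|u|\le\sqrt{k_0}\}.
$$
Given functions $g_1,g_{-1}$, define
$$
r_T=d!\,k_0^{-d/2}\,g_y(z_T)\prod_{l\in T}\chi(X_l),\qquad F=\sum_{|T|=d}r_T. \tag{7}
$$

**Lemma S.2.** *For every $\eta>0$, there are $K\ge1$ and smooth functions $g_{\pm1}$ supported in $[-K,K]$ such that, for all large $k_0$,*
$$
\sum_{y}E\,\frac{(q_y'(z)-F)^2}{q_y(z)}<J_d+\eta .
$$

*Proof.* Let $\partial^*g=zg-g'$ be the Gaussian adjoint of differentiation $\partial$. For smooth compactly supported $g_y$, set
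$$f_y=(\partial^*)^dg_y=(-1)^d(g_y\phi)^{(d)}/\phi .$$
Under the law of $(z,y)$, a square-integrable function $u$ is orthogonal to all the functions $f_y/q_y$ exactly when $\int u(z,y)(g\phi)^{(d)}(z)\,dz=0$ for each $y$ and every test function $g$. This says that $u\in\mathcal P_d$. The functions $f_y/q_y$ are therefore dense in $\mathcal P_d^\perp$, which contains $s-s_d$. So we can choose $g_y$ with
$$
\sum_yE\frac{(q_y'(z)-f_y(z))^2}{q_y(z)}=E\big[(s-f_y/q_y)^2\big]<J_d+\eta .
$$

Both $F$ and $f_y(z)$ vanish when $|z|>K+d$, and $q_y$ is bounded below on $[-K-d,K+d]$. It thus suffices to prove $E(F-f_y(z))^2\to0$ for each $y$ as $k_0\to\infty$. We drop the subscript $y$. Replacing $\chi(u)$ by $u$ changes $F$ by $O(k_0^{d/2}e^{-ck_0})$ in $L^2$, so we may make this replacement.

Integrating by parts in the variables of $T$ gives
$$
E[Ff(z)]=d!\binom{k_0}{d}k_0^{-d}E[g(z_T)f^{(d)}(z)]\to E[g(z)f^{(d)}(z)]=Ef(z)^2 .
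$$
Next, suppose $|T\cap T'|=i$. Neither $z_T$ nor $z_{T'}$ depends on the shared variables. Integrating by parts in the other $2(d-i)$ variables gives
$$
E[r_Tr_{T'}]=d!^2k_0^{-2d+i}\,E[g^{(d-i)}(z_T)g^{(d-i)}(z_{T'})].
$$
The number of such pairs is $(1+o(1))\,d!^{-2}\binom di^2i!\,k_0^{2d-i}$. Hence
$$
EF^2\to\sum_{i=0}^d\binom di^2i!\,E[g^{(d-i)}(z)^2]=Ef(z)^2 .
$$
The last equality uses $\partial^d(\partial^*)^d=\sum_i\binom di^2i!\,(\partial^*)^{d-i}\partial^{d-i}$, which follows from $\partial\partial^*-\partial^*\partial=1$. The two limits prove the claim. ∎

### S.4 Hidden and Visible Observations

The lower bounds use priors that do not depend on the learner. We may therefore fix the seed and assume that the learner is deterministic.

Let $p_1=\lfloor p/\log p\rfloor$, $p_2=p-p_1$ and $\tau=n^{-1/2}\log p$. Let $\mathbf a=(a_1,\dots,a_{k_0})$ be a tuple of distinct indices in $\{1,\dots,p_1\}$. Let $\mathbf h$ be supported on the last $p_2$ coordinates, with $\|\mathbf h\|_\infty\le\tau$, so that $\|\mathbf h\|\le p^{-\delta/2}\log p$. Consider
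$$
\boldsymbol\beta=\sqrt{1-\|\mathbf h\|^2}\;k_0^{-1/2}\sum_l\mathbf e_{a_l}+\mathbf h. \tag{8}
$$
For $j>p_1$, write $\mathbf h=\mathbf h'+t\mathbf e_j$ with $h'_j=0$. We denote (8) by $\boldsymbol\beta_t$ when only $t$ varies.

**Proposition S.1.** *Assume (4) and fix $\eta\in(0,1)$. There is a constant $k_0$ such that the following holds for all large $p$. For every order-invariant learner with $B$ bits and every $(\mathbf a,j,\mathbf h')$, there are laws $\Lambda_t$ and $R_t$, $|t|\le\tau$, with these properties.*

*a) Under $\boldsymbol\beta_t$, the final state can be generated by drawing a time and a state $(N,\sigma_N)$ from $\Lambda_t$, and then supplying $n-N$ independent observations from $R_t$.*

*b) The law $R_t$ has a positive density that is continuously differentiable in $t$, with Fisher information at most $J_d+\eta$. Moreover, for $|t|,|t'|\le\tau$,*
$$
E_{R_t}\Big|\frac{dR_{t'}}{dR_t}-1\Big|^2\le(J_d+\eta)(t-t')^2,\qquad E_{R_t}\Big|\frac{dR_{t'}}{dR_t}-1\Big|^3\le C|t-t'|^3 .
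$$

*c) If $\mathbf a$ and $j$ are independent and uniform, then $E_{\mathbf a,j}\sup_{\mathbf h'}\mathrm{TV}(\Lambda_t,\Lambda_0)\to0$, uniformly in $t$ and in the learner.*

*Proof.* **Step 1: the decomposition.** Set $\theta=\delta/10$, $\rho=p^{-\theta}$ and $L=\sqrt{8\log n}$. Use Lemma S.2 with $X_l=x_{a_l}$. Write $\mathbf h'^T\mathbf x=\|\mathbf h'\|\zeta$ with $\zeta$ standard normal. If $\mathbf h'=0$, let $\zeta$ be any of the last $p_2$ features other than $x_j$. Let $\mathcal G$ be the event that $X_1,\dots,X_{k_0},x_j,\zeta$ all lie in $[-L,L]$.

Densities are taken with respect to the product of $N(0,\mathbf I_p)$ and counting measure on the labels. One observation has density $P_t=q_y(\boldsymbol\beta_t^T\mathbf x)$. Define
$$
H_{T,t}=1_{\mathcal G}\,1\{|z_T|\le K\}\,(\rho+t\,r_Tx_j),\qquad V_t=P_t-\sum_{|T|=d}H_{T,t}.
$$
On the support of $H_{T,t}$, we have $|\boldsymbol\beta_t^T\mathbf x|\le K+1+dL/\sqrt{k_0}$. Since $L^2\le(8/\delta)\log p$, (1) lets us fix $k_0$ so large that Lemma S.2 applies and $P_t\ge p^{-\theta/2}$ on this support for all large $p$.

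The functions $r_T$ are now fixed and bounded, and $\tau L=o(\rho)$. Hence $0\le H_{T,t}\le2\rho$, and $V_t=(1-o(1))P_t$ uniformly. By symmetry in $x_j$, the mass of $H_{T,t}$ does not depend on $t$. It does not depend on $(\mathbf a,j,\mathbf h')$ either.

Each observation can thus be assigned a random type, whose law is free of all these parameters. It is either *hidden of type $T$*, with density proportional to $H_{T,t}$, or *visible*, with law $R_t$ proportional to $V_t$. By order invariance, we may supply the hidden observations first. Let $\Lambda_t$ be the joint law of their number and the resulting state. This proves a).

**Step 2: the visible observations.** Differentiating in $t$ gives
$$
\dot V_t=q_y'(\boldsymbol\beta_t^T\mathbf x)\Big(x_j-\frac{tz}{\sqrt{1-\|\mathbf h\|^2}}\Big)-1_{\mathcal G}\,x_jF .
$$
Regard $V_t$ and $\dot V_t$ as functions of $y$ and the Gaussian vector $\mathbf w=(X_1,\dots,X_{k_0},x_j,\zeta)$, whose dimension is fixed. Along any sequence of admissible parameters, $\dot V_{t'}\to x_j(q_y'(z)-F)$ and $V_t\to q_y(z)$ pointwise.

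By (1), $P_{t'}/P_t\le\exp(o(1)(1+\|\mathbf w\|^2))$. Where $F\ne0$ we have $|z|\le K+d$, so $1/P_t\le C\exp(o(1)\|\mathbf w\|^2)$ there. Consequently, $\dot V_{t'}^2/V_t$ and $|\dot V_{t'}|^3/V_t^2$ are bounded by the integrable function $C(1+\|\mathbf w\|)^6e^{\|\mathbf w\|^2/4}$. Dominated convergence gives, uniformly in the parameters,
$$
\int\frac{\dot V_{t'}^2}{V_t}\to\sum_yE\frac{(q_y'(z)-F)^2}{q_y(z)}<J_d+\eta,\qquad\int\frac{|\dot V_{t'}|^3}{V_t^2}\le C .
$$
The mass of $V_t$ is $1-o(1)$ and is constant in $t$. Taking $t'=t$ bounds the Fisher information. Writing $V_{t'}-V_t=\int_t^{t'}\dot V_u\,du$ and applying Jensen's inequality gives the rest of b).

**Step 3: reduction to Gaussian shifts.** Let $Q_{T,0}$ be the law under which $y$ is uniform and, independently, $\mathbf x$ is standard Gaussian conditioned on $|z_T|\le K$. Obtain $Q_{T,t}$ by adding $\mu=tr_T/\rho$ to $x_j$. These laws do not involve $\mathbf h'$.

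Relative to $Q_{T,0}$, a hidden observation of type $T$ and the law $Q_{T,t}$ have densities
$$
\frac{1_{\mathcal G}\,(1+\mu x_j)}{Q_{T,0}(\mathcal G)}\qquad\text{and}\qquad e^{\mu x_j-\mu^2/2}.
$$
We have $Q_{T,t}(\mathcal G^c)=O(n^{-2})$ for all $|t|\le\tau$. On $\mathcal G$, the ratio of the two densities is $1+O(\tau^2L^2/\rho^2+n^{-2})$. Their squared Hellinger distance is thus at most $p^{4\theta+o(1)}/n^2=o(1/n)$. Replacing all hidden observations by draws from the laws $Q_{T,t}$ therefore costs $o(1)$ in total variation.

**Step 4: the hidden observations.** Condition on the types. Divide the hidden observations into $O(p^{3\theta})$ batches, each of a single type and of size at most $np^{-3\theta}$. Change the batches from $Q_{T,0}$ to $Q_{T,t}$ one at a time.

Consider one such change, in a batch of type $T$ and size $m$. By order invariance, this batch may be supplied before all the others. The other batches have the same law before and after the change. Its effect in total variation is therefore at most its effect on the state $\sigma_m$ computed from this batch alone.

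Condition on $(a_l)_{l\notin T}$. The set $A=\{a_l:l\in T\}$ is then uniform among $D=\binom{p_1-k_0+d}{d}=p^{d-o(1)}$ possibilities. Crucially, $Q_{T,0}$ depends on neither $A$ nor $j$.

Let $\mathbf W$ consist of the labels and the first $p_1$ columns of the batch, and let $\mathbf Z$ consist of its last $p_2$ columns. The change leaves the law of $\mathbf W$ unaltered. Given $\mathbf W$, it shifts the standard Gaussian matrix $\mathbf Z$ by
$$
\mathbf v=(t/\rho)\,\mathbf r_A\otimes\mathbf e_j,
$$
where $\mathbf r_A\in\mathbb R^m$ lists the values of $r_T$ in the batch. For large $p$, $\|\mathbf v\|^2\le Cm\tau^2/\rho^2\le Cp^{-\theta}\log^2p\le1$. Moreover,
$$
\|E_{A,j}\mathbf v\mathbf v^T\|=\frac{t^2}{\rho^2p_2}\Big\|\frac1D\sum_{i=1}^m\mathbf u_i\mathbf u_i^T\Big\|,
$$
where $\mathbf u_i=(r_{A,i})_A\in\mathbb R^D$.

The $\mathbf u_i$ are independent and have bounded entries. If $A\ne A'$, then $r_{A,i}\,r_{A',i}$ is odd in any feature of $A\setminus A'$, so it has mean zero. Thus $E\mathbf u_i\mathbf u_i^T$ is diagonal and bounded. By (T2), the last norm has expectation at most $C(n/D+\log D)$.

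Apply Lemma S.1 conditionally on $\mathbf W$, and then Jensen's inequality. By (4), the average effect of the change is at most
$$
C\Big(\frac{B\tau^2}{\rho^2p_2}\Big(\frac nD+\log D\Big)\Big)^{1/2}\le p^{\theta+o(1)}\Big(\frac B{p^{d+1}}+\frac B{np}\Big)^{1/2}\le p^{\theta-\delta/2+o(1)}.
$$
Summing over the batches gives $p^{4\theta-\delta/2+o(1)}=p^{-\delta/10+o(1)}\to0$. Averaging over the types and adding the error from Step 3 proves c). ∎

### S.5 Lower Bounds

**Proof of the lower bound in Theorem 4.1.** Fix $\eta\in(0,1)$ and $M>0$, and put $b=M/\sqrt n$. In (8), draw $\mathbf a$ uniformly, and draw the $h_j$, $j>p_1$, independently from the prior in (T3). Clipping these coordinates of $\hat{\boldsymbol\beta}$ to $[-b,b]$ does not increase the risk.

Fix $j$ and condition on $(\mathbf a,\mathbf h')$. Replacing $\Lambda_t$ by $\Lambda_0$ in Proposition S.1a changes the squared error of $\hat\beta_j$ by at most $4b^2\,\mathrm{TV}(\Lambda_t,\Lambda_0)$ in expectation. After this replacement, the estimator sees $t$ only through at most $n$ observations from $R_t$, so (T3) applies with $I=n(J_d+\eta)$. Summing over $j$ and using Proposition S.1c,
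$$
\frac n{p_2}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge\frac1{J_d+\eta+\pi^2/M^2}-4M^2\,o(1).
$$
Since $p_2/p\to1$, the result follows by letting $p\to\infty$, and then $M\to\infty$ and $\eta\to0$. ∎

**Proof of Theorem 4.2b.** The class $\Theta(k,b)$ grows as $b$ decreases, so we may take $b=(1-\varepsilon)b_d$. This is at most $\tau$ for large $p$. Put $J'=(1+\eta)(J_d+2\eta)$, and fix $\eta\in(0,1)$ so small that $\kappa=(1-\varepsilon)^2J'/J_d<1$.

For $u\ge-1$,
$$
(1+u)^{1+\eta}\le1+(1+\eta)u+\tfrac12\eta(1+\eta)u^2+|u|^3 .
$$
This follows from Taylor's theorem for $u\ge0$, and from the binomial series for $u<0$. With Proposition S.1b, it gives, for large $p$,
$$E_{R_t}(dR_{t'}/dR_t)^{1+\eta}\le\exp\big(\eta J'(t-t')^2/2\big).$$
By Hölder's inequality, every event $\mathcal E$ then satisfies
$$
R_t^{\otimes n}(\mathcal E)\ge R_{t'}^{\otimes n}(\mathcal E)^{1+1/\eta}\exp\big(-nJ'(t-t')^2/2\big).
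$$
Take $t'=(1-\varepsilon)\sqrt{2\log p/(nJ_d)}$. If $R_{t'}^{\otimes n}(\mathcal E)\ge1/2$, then $R_0^{\otimes n}(\mathcal E)\ge cp^{-\kappa}$. Otherwise $R_b^{\otimes n}(\mathcal E^c)\ge ck^{-\kappa}$. Put $\nu=k/(4p)$. Since $k\le p$, in both cases
$$
(1-\nu)R_0^{\otimes n}(\mathcal E)+\nu R_b^{\otimes n}(\mathcal E^c)\ge c\,k^{1-\kappa}/p. \tag{9}
$$

Now draw $\mathbf a$ uniformly in (8). Independently for each $j>p_1$, let $h_j=b$ with probability $\nu$, and $h_j=0$ otherwise. Fix $j$ and condition on $(\mathbf a,\mathbf h')$. The laws $\Lambda_0$ and $\Lambda_b$ have a common part of mass $1-\mathrm{TV}(\Lambda_b,\Lambda_0)$. Given $(N,\sigma_N)$, the event $\{j\in\hat S\}$ depends on at most $n$ visible observations. By (9), feature $j$ is therefore misclassified with conditional probability at least
$$
\big(1-\mathrm{TV}(\Lambda_b,\Lambda_0)\big)\,c\,k^{1-\kappa}/p .
$$

By Markov's inequality, $\mathbf h'$ has at most $k/2$ nonzero entries with probability at least $1/2$. On that event, both $\boldsymbol\beta_0$ and $\boldsymbol\beta_b$ belong to $\Theta(k,b)$ for large $p$. Summing over $j$ and using Proposition S.1c,
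$$
\sup_{\Theta(k,b)}E|\hat S\triangle S_{\boldsymbol\beta}|\ \ge\ E\big[|\hat S\triangle S_{\boldsymbol\beta}|\,1\{\boldsymbol\beta\in\Theta(k,b)\}\big]\ \ge\ \Big(\frac12-o(1)\Big)\frac{p_2}{p}\,c\,k^{1-\kappa}\to\infty .
$$
∎
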